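# A 2/3 Threshold for Smoothing Block Coordinate Descent on Semialgebraic Problems, with Application to Euler's Elastica Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Wang and Chen solve a penalty form of Euler's elastica model by block coordinate descent, reducing a smoothing parameter $\mu_k$ geometrically. We study how fast $\mu_k$ may decrease on a class of semialgebraic, blockwise convex penalty problems that contains theirs. For $\mu_k$ of order $k^{-p}$, every accumulation point is stationary on every problem of the class if and only if $p\le 2/3$. For $2/3<p\le1$, some accumulation point is stationary, but we construct a problem with polynomial data whose iterates accumulate on a circle with only two stationary points. For summable $\mu_k$, the method fails on the elastica model itself. Suppose that $\mu_0$ is less than twice the relaxation parameter. Then on every grid there is an unbounded open set of images, for each of which all large penalty parameters lead to a nonstationary, nearly flat limit. This disproves the convergence theorem stated for the geometric rule, while $p\le2/3$ restores its conclusion for all images.

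**Key words.** Euler's elastica model, smoothing method, exact penalty, block coordinate descent, Łojasiewicz inequality, counterexample

**AMS subject classifications.** 65K05, 68U10, 90C26

## 1. Introduction.

The subject of this paper is the following penalty form of the discrete Euler's elastica model, due to He, Wang and Chen [8]:

$$
\min_{u\in\mathbb R^m,\ \|w_i\|\le1}\ \Phi(u,w)+\sigma\sum_{i=1}^m(\varphi_i(u,w))_+ ,\tag{1.1}
$$

where

$$
\Phi(u,w)=\sum_{i=1}^m\big(a+b(\operatorname{div}w)_i^2\big)\|D_iu\|_\epsilon+\frac\lambda2\|Ku-f\|^2,\qquad
\varphi_i(u,w)=\|D_iu\|_\epsilon-w_i^TD_iu-2\epsilon .
$$

The image $u$ lives on a periodic $n_1\times n_2$ grid with $n_1,n_2\ge2$ and $m=n_1n_2$. The vector $w_i\in\mathbb R^2$ is a relaxed normal at pixel $i$. The gradient $D_iu\in\mathbb R^2$ and the divergence use forward differences, $\|\cdot\|$ is the Euclidean norm, and $\|g\|_\epsilon=(\|g\|^2+\epsilon^2)^{1/2}$. The parameters $a,b,\lambda,\epsilon,\sigma$ are positive, and $f$ is the observed image. We assume that $K$ does not annihilate the constant images.

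Fast splitting methods for the elastica model were developed in [5, 14]. A convergent alternating method for a quadratically penalized version was given in [11]. The method of [8] smooths $(\cdot)_+$ with a parameter $\mu_k$, makes one sweep of block coordinate descent (BCD), and sets $\mu_{k+1}=\theta\mu_k$ with $0<\theta<1$. Theorem 4.4 of [8] asserts that all accumulation points are stationary for (1.1).

Proximal alternating minimization is well understood when the coupling between blocks is smooth [1]. With nonsmooth coupling, BCD may stall; see the discussion in [17]. Smoothing methods often reduce $\mu_k$ only after a stationarity test is passed [4]. Prescribed schedules have been analyzed for gradient-type methods in [2, 9, 12], with complexity bounds or stationarity along a subsequence. Lin, Chen and Ma [10, Theorems 2 and 3] identified nonsummability of the inverse penalty parameters as the convergence condition for an alternating method in convex robust principal component analysis. Tao [15, 16] studied whole-sequence convergence of variable-smoothing splitting methods, through counterexamples and a lifted Kurdyka–Łojasiewicz inequality, and noted that nonsummability is needed there too.

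These results suggest that $\sum_k\mu_k=\infty$ is the right condition for the method of [8]. We show that it is the right condition for one stationary accumulation point, but that a different threshold governs all accumulation points. Our results concern the problems satisfying Assumption 2.1 below, which include (1.1).

- If $\inf_k\mu_{2k}/\mu_k>0$ and $\mu_k\ge k^{-2/3-o(1)}$, then every accumulation point is stationary. If only $\sum_k\mu_k=\infty$, then at least one is (Theorem 3.3).
- The exponent $2/3$ cannot be improved in this class. If $\liminf k\mu_k>0$ and $\mu_k=O(k^{-p})$ with $p>2/3$, then there is a problem with polynomial data in eight variables whose accumulation points form a circle. Only two of them are stationary (Theorem 4.1). This problem is not an instance of (1.1).
- If $\sum_k\mu_k<\infty$, $\mu_0<2\epsilon$ and $\sigma$ is large, then the method applied to (1.1) converges to a nonstationary point with all $\|D_iu\|\le2\epsilon$, under a nondegeneracy condition on $f$ (Theorem 5.1). For denoising, the condition holds on an unbounded open set of images on every grid (Proposition 5.2). Hence [8, Theorem 4.4] is false as stated.

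The exponent comes from comparing two energies. Crossing a neighborhood of a nonstationary point in $N$ sweeps lowers the objective by at least a multiple of $1/N+N\mu_k\ge2\sqrt{\mu_k}$. The decrease still available at time $k$ is at most about $1/(k\mu_k)$, apart from a smoothing error. The two balance at $\mu_k=k^{-2/3}$.

Section 2 describes the problem class and the algorithm. Section 3 proves the positive results. Sections 4 and 5 contain the two counterexamples, and section 6 combines the results.

## 2. Problem class and smoothing BCD method.

Let $x=(u,w_1,\dots,w_r)$ range over $X=U\times W_1\times\dots\times W_r$, and consider

$$
\min_{x\in X}\ \Psi(x),\qquad \Psi=\Phi+\sigma\sum_{i=1}^q(\varphi_i)_+ .\tag{2.1}
$$

Write $L(x,\beta)=\Phi(x)+\sum_i\beta_i\varphi_i(x)$.

**Assumption 2.1.**

1. The sets $U,W_j$ are nonempty, closed, convex and semialgebraic. The functions $\Phi,\varphi_i$ are $C^2$ and semialgebraic.
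2. The sublevel sets of $\Psi$ in $X$ are bounded.
3. There is $\gamma>0$ such that, for all $\beta\in[0,\sigma]^q$, the function $L(\cdot,\beta)$ on $X$ is convex in $u$ and $\gamma$-strongly convex in each $w_j$.

Problem (1.1) satisfies this assumption with $\gamma=2b\epsilon$. Indeed, its $\varphi_i$ are convex in $u$ and affine in $w$. The two components of $w_i$ enter the divergence at the left and the lower neighbor of pixel $i$, respectively, and these terms have weights at least $b\epsilon$. Boundedness of sublevel sets follows from the condition on $K$.

Let $N_X$ denote the normal cone. A point $x\in X$ is *stationary* if there is $\beta\in[0,\sigma]^q$ with

$$
0\in\nabla_xL(x,\beta)+N_X(x),\qquad \beta_i=\sigma\ \text{ if }\varphi_i(x)>0,\qquad \beta_i=0\ \text{ if }\varphi_i(x)<0.\tag{2.2}
$$

For (1.1) these are conditions (3.13)–(3.15) of [8].

As in [8], set $\Psi_\mu=\Phi+\sigma\sum_iS_\mu(\varphi_i)$, where $S_\mu(t)=(t+\mu/2)^2/(2\mu)$ for $|t|\le\mu/2$ and $S_\mu(t)=t_+$ otherwise. This smoothing has a dual representation of the kind used in [13]:

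$$
\Psi_\mu(x)=\max_{\beta\in[0,\sigma]^q}\{L(x,\beta)+\mu H(\beta)\},\qquad H(\beta)=\frac1{2\sigma}\sum_i\beta_i(\sigma-\beta_i).\tag{2.3}
$$

The $i$th component of the maximizer $\beta_\mu(x)$ is the projection of $\sigma(\varphi_i(x)/\mu+1/2)$ onto $[0,\sigma]$. We have $\nabla\Psi_\mu(x)=\nabla_xL(x,\beta_\mu(x))$. Moreover, $\Psi_\mu$ is nondecreasing in $\mu$, and $0\le\Psi_\mu-\Psi\le q\sigma\mu/8$.

A *schedule* is a positive nonincreasing sequence $\{\mu_k\}$ tending to zero.

**Algorithm 1.** Fix $c>0$, $x^0\in X$ and a schedule. For $k\ge0$:

- **STEP 1** Let $u^{k+1}$ minimize $\Psi_{\mu_k}(u,w^k)+\frac c2\|u-u^k\|^2$ over $U$.
- **STEP 2** For $j=1,\dots,r$, let $w_j^{k+1}$ minimize $\Psi_{\mu_k}$ over $w_j\in W_j$, with the other blocks at their latest values.

By (2.3) and Assumption 2.1, each subproblem is strongly convex. The algorithm of [8] is the case $\mu_k=\theta^k\mu_0$, $x^0=(f,0)$. As in the analysis there, subproblems are solved exactly and the iteration is not stopped.

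## 3. Convergence analysis.

In this section Assumption 2.1 holds, and $C,c_1,c_2,\dots$ are positive constants independent of $k$. Define

$$
V_k=\Psi_{\mu_k}(x^{k+1}),\qquad \rho_k=\operatorname{dist}\big(0,\nabla\Psi_{\mu_k}(x^{k+1})+N_X(x^{k+1})\big).
$$

If $x^{k+1}\to\bar x$ and $\rho_k\to0$ along a subsequence, then $\bar x$ is stationary, because any accumulation point of the corresponding $\beta_{\mu_k}(x^{k+1})$ satisfies (2.2).

### 3.1. Two estimates.

**Lemma 3.1.** *The iterates are bounded, and for $k\ge1$,*

$$
V_{k-1}-V_k\ge c_1\big(\|x^{k+1}-x^k\|^2+\mu_k\rho_k^2\big).\tag{3.1}
$$

*Proof.* Fix $k$ and write $\mu=\mu_k$. Let $x_{-1}=x^k$, $x_0=(u^{k+1},w^k)$, and let $x_j$ be the point reached after updating $w_j$. Put $\beta^j=\beta_\mu(x_j)$.

By first-order optimality and convexity, the new block of $x_j$ minimizes $L(\cdot,\beta^j)$ in that block, with the proximal term added if $j=0$. Hence

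$$
L(x_{j-1},\beta^j)\ge L(x_j,\beta^j)+\tfrac12\min\{c,\gamma\}\|x_j-x_{j-1}\|^2 .
$$

The maximand in (2.3) is $(\mu/\sigma)$-strongly concave, so

$$
\begin{aligned}
\Psi_\mu(x_{j-1})&\ge L(x_{j-1},\beta^j)+\mu H(\beta^j)+\frac\mu{2\sigma}\|\beta^j-\beta^{j-1}\|^2\\
&\ge\Psi_\mu(x_j)+\tfrac12\min\{c,\gamma\}\|x_j-x_{j-1}\|^2+\frac\mu{2\sigma}\|\beta^j-\beta^{j-1}\|^2 .
\end{aligned}\tag{3.2}
$$

Since $\mu_k$ is nonincreasing, all these points lie in the compact set $\{x\in X:\Psi(x)\le\Psi_{\mu_0}(x^0)\}$.

The optimality condition of block $j$ holds at $(x_j,\beta^j)$, and $\nabla_xL$ is Lipschitz continuous on bounded sets. Comparing with $(x_r,\beta^r)$ gives

$$
\rho_k\le C\Big(\|x^{k+1}-x^k\|+\sum_{j=1}^r\|\beta^j-\beta^{j-1}\|\Big).
$$

Now sum (3.2) over $j=0,\dots,r$, and use $\mu\le\mu_0$ and $\Psi_\mu(x^k)\le V_{k-1}$. ∎

Thus $V_k$ decreases to a finite limit $V_\infty$, and $x^{k+1}-x^k\to0$. Put $E_k=V_k-V_\infty$.

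We use the following consequence of the nonsmooth Łojasiewicz inequality [3, Theorem 3.1] and compactness. Let $G$ be semialgebraic, continuous on its compact domain, and $+\infty$ elsewhere. For each $V\in\mathbb R$ there are $\vartheta\in(1/2,1)$ and $C,\eta>0$ such that

$$
|G(x)-V|^\vartheta\le C\operatorname{dist}(0,\partial G(x))\quad\text{whenever }|G(x)-V|<\eta,\tag{3.3}
$$

where $\partial$ is the limiting subdifferential. We apply it at a nearby proximal point, a standard device in composite optimization; see, e.g., [7].

**Lemma 3.2.** *There is $\vartheta\in(1/2,1)$ such that $E_k^\vartheta\le C(\rho_k+\sqrt{\mu_k})$ for all $k$.*

*Proof.* Let $Z$ be the intersection of $X$ with a closed ball containing the iterates. Let $G=\Psi$ on $Z$ and $G=+\infty$ elsewhere, and take $V=V_\infty$ in (3.3). Choose $\ell>0$ bounding $\|\nabla_x^2L\|$ on $Z\times[0,\sigma]^q$.

Write $x=x^{k+1}$, $\beta=\beta_{\mu_k}(x)$ and $\zeta=\rho_k+\sqrt{\mu_k}$. For $x'\in Z$,

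$$
\Psi(x')\ge L(x',\beta)\ge V_k-C\mu_k-\rho_k\|x'-x\|-\tfrac\ell2\|x'-x\|^2 .
$$

Let $\hat x$ minimize $G+\ell\|\cdot-x\|^2$, and put $t=\|\hat x-x\|$. Then

$$
\Psi(\hat x)+\ell t^2\le\Psi(x)\le V_k\le\Psi(\hat x)+C\mu_k+\rho_kt+\tfrac\ell2t^2 .
$$

It follows that $t\le C\zeta$ and $0\le V_k-\Psi(\hat x)\le C\zeta^2$. Also $2\ell(x-\hat x)\in\partial G(\hat x)$.

If $\zeta$ is sufficiently small, then $k$ is large and $E_k$ is small, so (3.3) applies at $\hat x$. It gives $E_k\le C\zeta^{1/\vartheta}+C\zeta^2\le C\zeta^{1/\vartheta}$. For $\zeta$ bounded away from zero, the claim follows from the boundedness of $E_k$. ∎

### 3.2. Stationarity of accumulation points.

**Theorem 3.3.** *Let Assumption 2.1 hold, and let $\{x^k\}$ be generated by Algorithm 1.*

(i) *If $\sum_k\mu_k=\infty$, then some accumulation point is stationary.*

(ii) *If $\inf_k\mu_{2k}/\mu_k>0$ and $k^p\mu_k\to\infty$ for every $p>2/3$, then every accumulation point is stationary.*

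*Proof.* By (3.1), $\sum_k\mu_k\rho_k^2<\infty$. In case (i) this gives $\liminf\rho_k=0$, which suffices.

For (ii), we first prove that

$$
E_k=o(\sqrt{\mu_k}).\tag{3.4}
$$

Suppose that $E_k\ge\tau\sqrt{\mu_k}$ for some $\tau>0$ and infinitely many $k$. For such $k$ and $k/2\le j\le k$, we have $\sqrt{\mu_j}\le C\sqrt{\mu_k}\le CE_j$. Since $E_j\to0$ and $\vartheta<1$, Lemma 3.2 gives $\rho_j\ge c_2E_j^\vartheta$ once $k$ is large. By (3.1) and $2\vartheta>1$,

$$
E_{j-1}\ge E_j\big(1+c_1c_2^2\mu_kE_k^{2\vartheta-1}\big)\ge E_j\big(1+c_3\mu_k^{\vartheta+1/2}\big).
$$

Multiplying these inequalities yields

$$
E_0\ge\tau\sqrt{\mu_k}\,\big(1+c_3\mu_k^{\vartheta+1/2}\big)^{k/2}.
$$

Because $\vartheta+1/2<3/2$, there is $p>2/3$ with $p(\vartheta+1/2)<1$. Eventually $\mu_k\ge k^{-p}$, so the right side tends to infinity. This contradiction proves (3.4).

Now let $\bar x$ be a nonstationary accumulation point. There are $R,\bar\rho>0$ such that $\rho_j\ge\bar\rho$ for all large $j$ with $\|x^{j+1}-\bar x\|\le2R$. Take a large $k$ with $\|x^{k+1}-\bar x\|\le R$. Let $l\in[k,2k]$ be maximal such that $\|x^{j+1}-\bar x\|\le2R$ for $k\le j\le l$. For $k<j\le l$, (3.1) gives

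$$
E_{j-1}-E_j\ge c_1\big(\|x^{j+1}-x^j\|^2+\mu_{2k}\bar\rho^2\big)\ge2c_1\bar\rho\sqrt{\mu_{2k}}\,\|x^{j+1}-x^j\|.\tag{3.5}
$$

Hence $\|x^{l+1}-x^{k+1}\|\le CE_k/\sqrt{\mu_k}$, which tends to zero by (3.4). The steps also tend to zero, so maximality forces $l=2k$ for large $k$. The first inequality in (3.5) then gives $E_k\ge c_1\bar\rho^2k\mu_{2k}\to\infty$, which is impossible. ∎

## 4. Sharpness of the exponent 2/3.

**Theorem 4.1.** *Let $c>0$, and let the schedule satisfy $\liminf k\mu_k>0$ and $\mu_k=O(k^{-p})$ for some $p>2/3$. There are a problem satisfying Assumption 2.1 and a starting point with the following properties. The problem has two blocks, each ranging over a ball in $\mathbb R^4$, and $\Phi,\varphi_i$ are polynomials. The accumulation points of Algorithm 1 form a circle, and exactly two of them are stationary.*

In the construction, Algorithm 1 becomes a gradient method in a metric that degenerates to a sub-Riemannian one as $\mu_k\to0$. That sub-Riemannian gradient curves of polynomials can accumulate on closed curves was observed in [6]. Our trajectory must also pass two bottlenecks on each turn, slowly enough to be compatible with a nonsummable schedule.

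### 4.1. Construction.

By decreasing $p$ we may assume $p<1$. Fix an integer $n\ge3$ and a number $\Lambda\ge1$ such that

$$
1-p<\frac{n-2}{3n},\qquad \liminf_{k\to\infty}\Lambda k\mu_k>2.\tag{4.1}
$$

The first condition can be met because $p>2/3$.

Let $U=W$ be the closed ball of radius $3$ about $0$ in $\mathbb R^4$. Write $w=(\xi,y,z)\in\mathbb R^2\times\mathbb R\times\mathbb R$ and $d=u-w=(d_\xi,d_y,d_z)$. Let $s$ be the first coordinate of $\xi$, and let $\xi^\perp$ be $\xi$ rotated counterclockwise by $\pi/2$. For positive parameters $\kappa,h,\delta$, define

$$
\begin{gathered}
P(w)=\frac{y^n}n+\delta zs^3+\frac\Lambda2z^2,\qquad B(w)=s^2+y^{4n},\\
\ell_1=d_y+\kappa yB(w)\,\xi^\perp\!\cdot d_\xi,\qquad \ell_2=d_z,\qquad Q=\|d_\xi\|^2+\ell_1^2+\ell_2^2,\\
\Phi(u,w)=P(w)+\nabla P(w)^Td+\frac Q{2h}-\frac c2\|d\|^2 .
\end{gathered}
$$

Take $\sigma=1$ and $(\varphi_1,\dots,\varphi_4)=(\ell_1,-\ell_1,\ell_2,-\ell_2)$, so that $\Psi=\Phi+|\ell_1|+|\ell_2|$.

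For $\kappa=0$ we have $Q=\|u-w\|^2$. We can therefore fix $\kappa\in(0,1]$ such that $\nabla_u^2Q\succeq I$ and $\nabla_w^2Q\succeq I$ on $U\times W$. Next fix $h\le\min\{10^{-3},1/\Lambda\}$ so small that Assumption 2.1 holds for every $\delta\in(0,1/16]$. The parameter $\delta$ will be chosen last. Start at $u^0=w^0=((1,0),1,0)$.

At $w=u$, both $\nabla_w\Phi$ and the gradient of the smoothed penalty vanish. Thus Step 2 always returns $w^{k+1}=u^{k+1}$. Write $u^k=w^k=(\xi_k,y_k,z_k)$, and define $s_k,B_k$ accordingly.

In Step 1 the proximal term cancels the last term of $\Phi$. For $|t|\le\mu/2$ we have $S_\mu(t)+S_\mu(-t)=t^2/\mu+\mu/4$. Also

$$
\nabla P(w)^Td=\big(3\delta zs^2(1,0)-\kappa y^nB\,\xi^\perp\big)\cdot d_\xi+y^{n-1}\ell_1+(\delta s^3+\Lambda z)\ell_2 .
$$

The objective of Step 1 therefore separates in the linear coordinates $(d_\xi,\ell_1,\ell_2)$. For $y_k>0$, put

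$$
\nu_k=\Big(\frac1h+\frac2{\mu_k}\Big)^{-1},\qquad t_k=h\kappa y_k^nB_k,\qquad e_k=-\frac{3\delta z_ks_k^2}{\kappa y_k^nB_k}(1,0).
$$

Setting the gradient to zero gives

$$
\begin{aligned}
\xi_{k+1}&=\xi_k+t_k(\xi_k^\perp+e_k),\\
y_{k+1}&=y_k(1-A_k),\qquad A_k=\nu_ky_k^{n-2}+\kappa B_kt_k\,\xi_k^\perp\!\cdot(\xi_k^\perp+e_k),\\
z_{k+1}&=(1-\Lambda\nu_k)z_k-\delta\nu_ks_k^3 .
\end{aligned}\tag{4.2}
$$

Note that $\nu_k\le\min\{h,\mu_k/2\}$. Hence (4.2) is the solution of Step 1 provided that $0<y_k\le1$, $|\delta s_k^3+\Lambda z_k|\le1$, and the new point lies in $U$.

### 4.2. Behavior of the iterates.

Call an index $k$ *good* if

$$
\tfrac12\le\|\xi_k\|\le2,\qquad 0<y_k\le1,\qquad \Lambda|z_k|\le8\delta,\qquad \|e_k\|\le\tfrac18 .
$$

At a good index, $B_k\le5$ and $t_k\le5h$, and the conditions for (4.2) hold. Let $\omega_k$ be the accumulated polar angle of $\xi_k$, with $\omega_0=0$. For good $k$, (4.2) implies

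$$
\tfrac12t_k\le\omega_{k+1}-\omega_k\le2t_k,\qquad
\tfrac18\kappa B_kt_k\le A_k\le\nu_ky_k^{n-2}+25t_k\le\tfrac12 .\tag{4.3}
$$

**Lemma 4.2.** *For sufficiently small $\delta>0$, every index is good, $z_k\to0$, $t_k\to0$, and $\|\xi_k\|$ converges to a positive limit.*

*Proof.* The index $0$ is good. Suppose that all indices below $J$ are good. In this proof, constants $C$ do not depend on $J$ or $\delta$.

*Step 1: a lower bound for $y_k$.* Put $Y_k=y_k^{-(n-2)}$. By (4.3), $Y_{k+1}\le(1+Ct_k)Y_k+C\nu_k$. Consequently,

$$
Y_k\le e^{C(\omega_k-\omega_j)}\big(Y_j+Ck^{1-p}\big),\qquad j\le k\le J.\tag{4.4}
$$

Let $k_l$ be the first index with $\omega_k\ge l\pi$. Suppose that $k_{l+1}\le J$, and put $\eta=y_{k_l}$ and $g_k=(l+\frac12)\pi-\omega_k$. For $k_l\le k<J$, we have $y_k\le\eta$ and $|s_k|\le2|g_k|$. Hence

$$
0<g_k-g_{k+1}\le10h\,\eta^n\max\{g_k^2,\eta^{4n}\}.
$$

Initially $1<g_{k_l}\le\pi/2$. While $g_k\ge\eta^{2n}$, one step reduces $g_k$ by at most half. The first value below $\eta^{2n}$ is therefore at least $\eta^{2n}/2$. From then until $g_k$ becomes negative, each step is at most $10h\eta^{5n}$. It follows that $k_{l+1}\ge\eta^{-3n}$, that is, $Y_{k_l}\le k_{l+1}^{(n-2)/(3n)}$.

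If $(l+1)\pi\le\omega_k<(l+2)\pi$, apply (4.4) with $j=k_l$. If $\omega_k<\pi$, apply it with $j=0$. By (4.1), in both cases $Y_k\le C(k+1)^{(n-2)/(3n)}$. Thus

$$
y_k^n\ge C^{-1}(k+1)^{-1/3},\qquad k\le J.\tag{4.5}
$$

*Step 2: the number of turns.* If $k<J$ and $\omega_k\in[l\pi,l\pi+\pi/4]$, then $B_k\ge1/8$. In a completed half turn, the $t_k$ belonging to these indices sum to at least $1/4$. By (4.3), each completed half turn multiplies $y_k$ by at most $e^{-\kappa/256}$. Together with (4.5), this gives

$$
y_k\le Ce^{-\omega_k/C},\qquad \sum_{j<k}t_j\le2\omega_k\le C\log(k+2),\qquad k\le J.\tag{4.6}
$$

Moreover, $y_k^n-y_{k+1}^n\ge y_k^nA_k\ge t_k^2/(8h)$. Hence $\sum_{k<J}t_k^2\le8h$.

*Step 3: the variable $z_k$.* We have $0\le\Lambda\nu_i\le1$, and by (4.1), $\Lambda\nu_i\ge1/(i+1)$ for large $i$. Therefore $\prod_{j<i<k}(1-\Lambda\nu_i)\le C(j+1)/(k+1)$ for $j<k$. By (4.5), for $j<J$,

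$$
|s_j|^3\le2B_j\le C(j+1)^{1/3}t_j .
$$

Solving the last recursion in (4.2) and using (4.6), we obtain for $k\le J$

$$
|z_k|\le\frac{C\delta}{k+1}\sum_{j<k}(j+1)^{4/3-p}t_j\le C\delta(k+1)^{1/3-p}\log(k+2).
$$

Since $\|e_k\|\le3\delta|z_k|/(\kappa y_k^n)$, it follows that

$$
\|e_k\|\le C\delta^2(k+1)^{2/3-p}\log(k+2),\qquad k\le J.\tag{4.7}
$$

*Step 4: the induction closes.* Since $p>2/3$, (4.7) gives $\|e_J\|\le C\delta^2$. Summing over dyadic ranges of $k$, (4.6) and (4.7) also give $\sum_{k<J}t_k\|e_k\|\le C\delta^2$. Therefore

$$
\sum_{k<J}\big|\|\xi_{k+1}\|^2-\|\xi_k\|^2\big|\le\sum_{k<J}\big(4t_k\|e_k\|+5t_k^2\big)\le C\delta^2+40h .
$$

Choose $\delta$ so that the terms $C\delta^2$ in these bounds are at most $1/8$. Then $\|e_J\|\le1/8$ and $1/2\le\|\xi_J\|\le2$. By (4.3), $0<y_J\le1$. Finally, $\Lambda z_J$ is a convex combination of $\Lambda z_{J-1}$ and $-\delta s_{J-1}^3$, so $\Lambda|z_J|\le8\delta$.

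Thus $J$ is good. By induction, the estimates hold for all indices, and they imply the stated limits. ∎

**Lemma 4.3.** *With $\delta$ as in Lemma 4.2, $\omega_k\to\infty$.*

*Proof.* Suppose that $\omega_k$ increases to a finite limit $\omega_\infty$. Then (4.4) with $j=0$ gives $y_k^n\ge C^{-1}k^{-\alpha}$ for $k\ge1$, where

$$
\alpha=\frac{n(1-p)}{n-2}<\frac13 .
$$

Put $g_k=\omega_\infty-\omega_k>0$. Whether or not $\cos\omega_\infty=0$, we have $|s_k|\ge C^{-1}g_k$ for large $k$. Hence, for large $k$,

$$
g_k-g_{k+1}\ge C^{-1}k^{-\alpha}\big(g_k^2+k^{-4\alpha}\big).
$$

The first term gives $1/g_{k+1}-1/g_k\ge C^{-1}k^{-\alpha}$, so $g_k\le Ck^{\alpha-1}$. Summing the second term from $k$ to $2k$ gives $g_k\ge C^{-1}k^{1-5\alpha}$. These bounds require $\alpha\ge1/3$, a contradiction. ∎

*Proof of Theorem 4.1.* By Lemma 4.3 and (4.6), $y_k\to0$. By Lemma 4.2, $z_k\to0$, $\|\xi_k\|\to R>0$, and the angular steps tend to zero. Since $\omega_k\to\infty$, the set of accumulation points is the circle

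$$
\{(v,v):v=(\xi,0,0),\ \|\xi\|=R\},
$$

which lies in the interior of $X$. On the diagonal $u=w$ we have $\varphi_i=0$, $\nabla_w\varphi_i=-\nabla_u\varphi_i$, $\nabla_w\Phi=0$ and $\nabla_u\Phi=\nabla P$. Thus (2.2) holds at $(v,v)$ if and only if $\nabla P(v)=0$. On the circle, $\nabla P(v)=(0,0,0,\delta s^3)$, which vanishes at exactly two points. ∎

## 5. Summable schedules for Euler's elastica model.

We return to (1.1) and write $\Phi(u,w)=T(u)+bM_u(w)^2$, where

$$
T(u)=a\sum_i\|D_iu\|_\epsilon+\frac\lambda2\|Ku-f\|^2,\qquad M_u(w)=\Big(\sum_i\|D_iu\|_\epsilon(\operatorname{div}w)_i^2\Big)^{1/2} .
$$

The function $T$ is strictly convex and coercive. The inequality $\varphi_i(u,0)\le0$ means $\|D_iu\|\le\sqrt3\epsilon$. Define

$$
\hat u=\operatorname{argmin}\{T(u):\|D_iu\|\le\sqrt3\epsilon\text{ for all }i\},\qquad \mathcal I=\{i:\|D_i\hat u\|=\sqrt3\epsilon\}.
$$

We use two conditions on the data:

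$$
\nabla T(\hat u)\ne0,\tag{5.1}
$$

$$
\text{there is a field }v\text{ with }\operatorname{div}v=0\text{ and }v_i^TD_i\hat u>0\text{ for all }i\in\mathcal I.\tag{5.2}
$$

Condition (5.1) says that the unconstrained minimizer of $T$ has a gradient longer than $\sqrt3\epsilon$ at some pixel. Condition (5.2) is examined in subsection 5.2.

### 5.1. Convergence to a nonstationary point.

**Theorem 5.1.** *Suppose that (5.1) and (5.2) hold, $\sum_k\mu_k<\infty$ and $\mu_0<2\epsilon$. Fix $c>0$ and $u^0$, and let $w^0=0$. There are $\sigma_0,C>0$ such that, for every $\sigma\ge\sigma_0$, Algorithm 1 applied to (1.1) converges to a nonstationary point. Moreover,*

$$
\|w^k\|\le C/\sigma\quad\text{and}\quad\max_i\|D_iu^k\|\le2\epsilon\qquad\text{for all }k\ge1 .
$$

*Proof.* Constants $C$ are independent of $k$ and $\sigma$. Put $\epsilon_1=\epsilon-\mu_0/2>0$ and $\tau_k=\mu_k/\sigma$.

*Step 1: the $u$-subproblem.* Since $\varphi_i(0,w)=-\epsilon<-\mu_0/2$, the smoothed penalty vanishes at $u=0$. By descent, $T(u^k)\le T(0)+\frac c2\|u^0\|^2$ for $k\ge1$. Hence $\|u^k\|\le C$.

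Let $\alpha=\beta_{\mu_k}(u^{k+1},w^k)$. At $(u^{k+1},w^k)$,

$$
\nabla_u\Phi+c(u^{k+1}-u^k)+\sum_i\alpha_i\nabla_u\varphi_i=0 .
$$

If $\alpha_i>0$, then $\varphi_i>-\mu_k/2$, and convexity gives $(\nabla_u\varphi_i)^Tu^{k+1}\ge\varphi_i+\epsilon\ge\epsilon_1$. Taking the inner product of the equation with $u^{k+1}$ shows that $\sum_i\alpha_i\le C$. For large $\sigma$, the formula for $\beta_\mu$ then yields

$$
\varphi_i(u^{k+1},w^k)\le-\mu_k/2+C\tau_k\le0 .\tag{5.3}
$$

*Step 2: the $w$-subproblems.* Write $u=u^{k+1}$, $g_i=D_iu$ and $M=M_u$. Suppose that the update of pixel $i$ changes the field $w'$ into $w''$, and put $\Delta=w_i''-w_i'$. Let $\beta_i$ be the $i$th component of $\beta_{\mu_k}(u,w'')$, and let $G_i=\nabla_{w_i}\Phi(u,w'')$. Then $\|G_i\|\le CM(w'')$, and

$$
(G_i-\beta_ig_i)^T(e-w_i'')\ge0\qquad\text{for all }\|e\|\le1.\tag{5.4}
$$

If $\beta_i>0$, then $\|g_i\|-g_i^Tw_i''\ge\varphi_i(u,w'')+\epsilon\ge\epsilon_1$. In particular $g_i\ne0$, and the choice $e=g_i/\|g_i\|$ gives

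$$
\beta_i\le2\|G_i\|/\epsilon_1\le CM(w'').\tag{5.5}
$$

In the same case, (5.3) and $w_i'=w_i^k$ imply $g_i^T\Delta=\varphi_i(u,w')-\varphi_i(u,w'')\le C\tau_k$. Taking $e=w_i'$ in (5.4), we obtain $G_i^T\Delta\le C\tau_kM(w'')$, also when $\beta_i=0$. Strong convexity in $w_i$ now gives

$$
M(w'')^2+\epsilon\|\Delta\|^2\le M(w')^2+C\tau_kM(w'').
$$

In particular, $M(w'')\le M(w')+C\tau_k$. Summing over the sweep yields

$$
M_{u^{k+1}}(w^{k+1})^2+\epsilon\|w^{k+1}-w^k\|^2\le\big(M_{u^{k+1}}(w^k)+C\tau_k\big)^2.\tag{5.6}
$$

Set $M_k=M_{u^k}(w^k)$. All weights $\|D_iu^k\|_\epsilon$ lie in $[\epsilon,C]$, so

$$
\|w^{k+1}-w^k\|\le C(M_k+\tau_k).\tag{5.7}
$$

Since $w^0=0$ and $M_k\le C\|w^k\|$, we have $w^k=O(1/\sigma)$ for each fixed $k$.

*Step 3: contraction near $(\hat u,0)$.* Suppose that $\|u^k-\hat u\|$, $\|u^{k+1}-\hat u\|$, $\|w^{k+1}\|$ and $\mu_k$ are at most a small number $R$. Then the ball constraints are inactive, $\beta_i=0$ for $i\notin\mathcal I$, and $v_i^Tg_i\ge C^{-1}$ for $i\in\mathcal I$. By (5.4), $G_i=\beta_ig_i$, and thus

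$$
\|\nabla_{w_i}\Phi(u,w^{k+1})-\beta_ig_i\|\le C\|w^{k+1}-w^k\|.
$$

Since $\operatorname{div}v=0$, we have $v^T\nabla_w\Phi=0$. It follows that $\sum_i\beta_i$, and hence $\|\nabla_w\Phi(u,w^{k+1})\|$, is at most $C\|w^{k+1}-w^k\|$.

Let $\bar w$ be the projection of $w^{k+1}$ onto $(\ker\operatorname{div})^\perp$. Then $\|\bar w\|\le CM_{k+1}$ and $\bar w^T\nabla_w\Phi(u,w^{k+1})=2bM_{k+1}^2$. Therefore $M_{k+1}\le C\|w^{k+1}-w^k\|$. By (5.6), there is $\chi\in(0,1)$, which remains valid when $R$ is decreased, such that

$$
M_{k+1}\le\chi^2\big(M_{u^{k+1}}(w^k)+C\tau_k\big).
$$

Decrease $R\le1/10$ so that $M_{u'}\le\chi^{-1}M_{u''}$ and $\|\nabla T(u')\|\ge\frac12\|\nabla T(\hat u)\|$ for all $u',u''$ within distance $R$ of $\hat u$. Under the hypotheses of this step, we then have

$$
M_{k+1}\le\chi M_k+C\tau_k .\tag{5.8}
$$

*Step 4: entering the neighborhood.* By compactness and uniqueness of $\hat u$, there is $\eta\in(0,R]$ such that

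$$
T(u)\le T(\hat u)+\eta,\quad\|w\|\le\eta,\quad\max_i\varphi_i(u,w)\le0\quad\Longrightarrow\quad\|u-\hat u\|\le R.\tag{5.9}
$$

Choose $\tilde u=t\hat u$ with $0<t<1$ and $T(\tilde u)\le T(\hat u)+\eta/3$. Choose $k_1$ with $\mu_{k_1}\le R$ and $\max_i\varphi_i(\tilde u,0)<-\mu_{k_1}$. For $k\ge k_1$ and sufficiently small $w$, we have $\Psi_{\mu_k}(\tilde u,w)\le T(\hat u)+2\eta/3$.

The numbers $F_k=\Psi_{\mu_k}(u^{k+1},w^k)$ are nonincreasing. Strong convexity of the $u$-subproblem gives

$$
F_k+\tfrac c2\|u^{k+1}-\tilde u\|^2\le\Psi_{\mu_k}(\tilde u,w^k)+\tfrac c2\|u^k-\tilde u\|^2 .
$$

Sum this over $k_1\le k<k_0$. For each fixed $k_0>k_1$ and all large $\sigma$, Step 2 gives

$$
F_{k_0-1}\le T(\hat u)+2\eta/3+C/(k_0-k_1).
$$

Fix $k_0$ so that the last term is at most $\eta/3$. Then $T(u^{k+1})\le F_k\le T(\hat u)+\eta$ for all $k\ge k_0-1$. By (5.3) and (5.9), for these $k$ the bound $\|w^k\|\le\eta$ implies $\|u^{k+1}-\hat u\|\le R$.

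*Step 5: remaining in the neighborhood.* For large $\sigma$, we have $\|w^j\|\le\eta$ for $j\le k_0$. Suppose that this holds for $j\le k$, where $k\ge k_0$. By Step 4, (5.8) applies at the indices $k_0\le j<k$. Hence

$$
\sum_{j=k_0}^kM_j\le C\Big(M_{k_0}+\sum_{j\ge0}\tau_j\Big)\le C/\sigma .
$$

By (5.7), $\sum_{j\le k}\|w^{j+1}-w^j\|\le C/\sigma$. For large $\sigma$ this is at most $\eta$, so the induction continues. Thus $w^k$ converges to some $w^*$, and $\|w^k\|\le C/\sigma$ for all $k$.

Since $\|w^k\|\le1/10$, (5.3) gives $\|D_iu^{k+1}\|_\epsilon-\|D_iu^{k+1}\|/10\le2\epsilon$. As $\sqrt5-1/5>2$, this implies $\|D_iu^{k+1}\|\le2\epsilon$.

*Step 6: the limit.* By Lemma 3.1, $u^{k+1}-u^k\to0$. Passing to the limit in the $u$-subproblem, every accumulation point $u^*$ of $\{u^k\}$ minimizes $\Psi(\cdot,w^*)+\frac c2\|\cdot-u^*\|^2$. It therefore minimizes the strictly convex function $\Psi(\cdot,w^*)$. Hence $u^k\to u^*$, and $\|u^*-\hat u\|\le R$.

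Suppose that (2.2) holds at $(u^*,w^*)$ with multiplier $\beta$. Then (5.4) holds there, and $\beta_i>0$ implies $\varphi_i\ge0$. The argument for (5.5) gives $\|\beta\|\le C/\sigma$. The $u$-component of (2.2) now yields $\|\nabla T(u^*)\|\le C/\sigma$. For large $\sigma$, this contradicts (5.1) and the choice of $R$. ∎

### 5.2. Images satisfying the conditions.

**Proposition 5.2.** *Let $K$ be the identity, and fix the grid and $a,\lambda,\epsilon$.*

(i) *The images $f$ satisfying (5.1) and (5.2) form an open set on which $\max_i\|D_if\|$ is unbounded.*

(ii) *Condition (5.2) holds for almost every $f$ for which $\mathcal I$ misses some row and some column of the grid.*

*Proof.* (i) The point $\hat u$ depends continuously on $f$, and small perturbations add no indices to $\mathcal I$. Hence the set is open.

Let $u$ equal $\sqrt{3/2}\,\epsilon$ at one pixel $o$ and zero elsewhere. Then $\|D_ou\|=\sqrt3\epsilon$, and all other gradients are shorter. For $t>0$, put

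$$
f=u+\lambda^{-1}\Big(a\sum_i\frac{D_i^TD_iu}{\|D_iu\|_\epsilon}+tD_o^TD_ou\Big).
$$

Then $\nabla T(u)=-tD_o^TD_ou\ne0$. By the KKT conditions, $\hat u=u$ and $\mathcal I=\{o\}$. The constant field $v_i=D_ou$ satisfies (5.2). Finally, $\max_i\|D_if\|\to\infty$ as $t\to\infty$.

(ii) Number the rows and columns so that $\mathcal I$ misses row $0$ and column $0$. Suppose that (5.2) fails. By Gordan's theorem of the alternative, there is a nonzero $\beta\ge0$, supported in $\mathcal I$, such that $(\beta_iD_i\hat u)_i$ is orthogonal to $\ker\operatorname{div}$. This field is then the backward-difference gradient of a nonconstant image $\psi$.

That gradient vanishes on column $0$. After subtracting a constant, $\psi$ therefore vanishes on columns $0$ and $n_1-1$. Take a rightmost pixel in the support of $\psi$, and let $o$ be its right neighbor. The backward gradient of $\psi$ at $o$ is nonzero and horizontal. Thus $o\in\mathcal I$, and $\hat u$ belongs to

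$$
Z=\{u:\|D_iu\|=\sqrt3\epsilon\text{ for }i\in\mathcal I,\ D_ou\text{ is horizontal}\}.
$$

We claim that $\dim Z\le m-|\mathcal I|-1$. Let $o'$ be the first pixel outside $\mathcal I$ to the right of $o$, counted periodically. Prescribe $u$ outside $\mathcal I\cup\{o'\}$, and determine the other values row by row, from row $n_2-1$ down to row $1$.

In a row not containing $o$, go from right to left. Each unknown value solves a nontrivial quadratic equation whose coefficients are already known. In the row of $o$, the value at $o$ equals the value above it. The equations at $o$ and the following pixels then determine their right neighbors, up to $o'$, with at most two choices each. The rest of that row is again treated from right to left. Only finitely many points of $Z$ have the prescribed values, which proves the claim.

The problem defining $\hat u$ has the Slater point $0$. Its KKT conditions express $f$ as a semialgebraic function of $\hat u\in Z$ and $|\mathcal I|$ multipliers. Hence $f$ lies in a semialgebraic set of dimension at most $m-1$. There are finitely many pairs $(\mathcal I,o)$, so the exceptional images have measure zero. ∎

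**Remark 5.3.** Theorem 5.1 and Proposition 5.2 contradict [8, Theorem 4.4] for every $\theta\in(0,1)$. The proof there takes limits in the $u$-condition at $(u^{k+1},w^k)$ and in the $w$-condition at $(u^{k+1},w^{k+1})$. This produces two multiplier vectors, whereas (2.2) requires a common one. In (3.2), their squared difference is controlled only with the weight $\mu_k$. The experiments in [8] use $\mu_0>2\epsilon$ and moderate $\sigma$, so Theorem 5.1 makes no assertion about them.

## 6. Conclusion.

Let the schedule be bounded above and below by positive multiples of $(k+1)^{-p}$, where $p>0$. Theorems 3.3, 4.1 and 5.1, with Proposition 5.2, give the following classification under Assumption 2.1.

| Exponent | Guarantee | Example excluding a stronger guarantee |
|---|---|---|
| $p\le2/3$ | Every accumulation point is stationary | — |
| $2/3<p\le1$ | Some accumulation point is stationary | The polynomial problem of section 4 |
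| $p>1$ | No accumulation point need be stationary | Problem (1.1) with $\epsilon>\mu_0/2$, large $\sigma$ and suitable $f$ |

For an arbitrary schedule, Algorithm 1 has a stationary accumulation point on every instance of (1.1) if and only if $\sum_k\mu_k=\infty$. Replacing the geometric rule by $\mu_k=\mu_0(k+1)^{-2/3}$ makes every accumulation point stationary. We have not decided whether (1.1) itself can have nonstationary accumulation points when $2/3<p\le1$. By Theorem 4.1, excluding them would require properties of the elastica model beyond Assumption 2.1.
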